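# Worst-Case Limits of MAP Methods for Handling Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

MacKay showed that integrating out a regularization constant α and then maximizing over the parameters can give badly biased predictions. I ask whether a different prior, parameterization or penalty can repair the method. The setting is the Gaussian linear model with α unknown in $[1,\rho]$, and the loss is squared prediction error at the training inputs.

Let the penalty be any function that is bounded below and fixed before the design. If the number of parameters is exponentially large in $d$, there is a design of rank of order $d$ on which, for one value of α, the global posterior maximum has asymptotically at least $K=(1+\sqrt\rho)^2/(4\sqrt\rho)$ times the ideal error. For convex penalties, of order $d^3\log d$ parameters suffice. The constant is exact, because weight decay at the fixed rate $\sqrt\rho$ attains it. In the worst case, therefore, posterior maximization gains nothing from trying to learn α, whereas the evidence framework has a factor tending to 1. With two hyperparameters, $\rho\ge10^4$ and the same conditions on dimension, a factor of order $\sqrt\rho$ remains even when an oracle tunes the strength of the penalty. The proofs rest on a Dvoretzky-type theorem for arbitrary sets.

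## 1 Maximization, integration and the weight decay rate

Most learning algorithms minimize a data error plus a penalty. The right penalty depends on how large the parameters really are, which is seldom known. A Bayesian describes this ignorance by a hyperparameter α, and then has two convenient approximations. The evidence framework integrates over the parameters and maximizes over α (Gull 1989). The MAP method integrates over α and maximizes over the parameters (Buntine and Weigend 1991; Wolpert 1993). The attraction of the second route is that it produces one penalty, which can be reused in every experiment.

MacKay (1999) showed that this particular penalty fails when many parameters are ill-determined. He also pointed out that a density maximum moves when the parameterization changes. That remark leaves the MAP method a large escape route. Perhaps some other coordinates, some other prior, or a penalty learned from examples would put the maximum in the right place.

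There are reasons for hope. For a given linear problem the posterior mean can itself be written as a penalized least squares estimate (Gribonval 2011; Gribonval and Machart 2013), and so can the evidence solution (Wipf *et al.* 2011), although these penalties depend on the experiment. When the prior covariance is known, the best quadratic penalty does not depend on the experiment (Alberti *et al.* 2021). Dunlop *et al.* (2020) found that one parameterization of hierarchical MAP estimation is consistent in a data-rich limit, while another is not.

On the negative side, Zhang *et al.* (2017) constructed a sparse regression design on which every coordinate-separable penalty in a broad class has a bad local optimum. Celentano and Montanari (2022) and Tan *et al.* (2026) established gaps for convex penalties under random designs. Liu (2026) allowed a general regularizer, and showed that sharing it between two noise levels in denoising can force a positive excess risk.

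In this paper I close the escape route, in the worst case over designs with sufficiently many parameters. The penalty may be nonconvex, nonseparable, discontinuous and impossible to compute. Theorem 2 shows that its worst-case performance is still no better than that of a weight decay rate chosen without looking at the data. Theorem 3 shows that a tunable multiplier does not rescue it once there are two hyperparameters. In both theorems the unfavourable design depends on the penalty. The construction comes from Theorem 1, which says that arbitrary nested sets in many dimensions have a projection in which, within the unit ball, they all look like balls.

## 2 The model and the methods compared

The parameters $w\in\mathbb R^k$ and the data $y$ are generated by

$$w\sim\mathrm{Normal}(0,\alpha^{-1}I),\qquad y=Xw+\nu,\qquad \nu\sim\mathrm{Normal}(0,I). \tag{1}$$

The design $X$ is known, and α lies in $[1,\rho]$ with $\rho>1$. Throughout,

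$$s=\sqrt\rho,\qquad K=\frac{(1+s)^2}{4s}=1+\frac{(s-1)^2}{4s}. \tag{2}$$

The *loss* of an estimate $\hat w$ is $|X(\hat w-w)|^2$, and its *risk* is the expected loss under (1).

Let $\lambda_a$ be the nonzero eigenvalues of $X^{\mathsf T}X$, and put $p_a=\lambda_a/(\lambda_a+\alpha)$. In the singular basis the components $y_a$ are independent, with variances $1/(1-p_a)$. Given $y$ and α, the signal $(Xw)_a$ has mean $p_ay_a$ and variance $p_a$. Hence every estimator satisfies

$$\text{risk}=\gamma+\mathbb E\sum_a\big((X\hat w)_a-p_ay_a\big)^2,\qquad \gamma=\sum_ap_a. \tag{3}$$

So γ, the number of well-determined parameters, is also the risk of an ideal observer who knows α.

**Definition 1** *A* penalty *is a function $R:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ that is bounded below and not identically infinite. A* mode *is a point at which*

$$\tfrac12|y-Xw|^2+R(w) \tag{4}$$

*is within 1 of its infimum. A* MAP rule *is a measurable choice of a mode for each $(X,y)$, using the same $R$ for every $X$.*

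The tolerance ensures that modes exist. Exact minimizers are included.

The definition covers the MAP method with any hyperprior on $[1,\rho]$, and joint maximization over $(w,\alpha)$. It also covers every fixed change of variables or overparameterization $w=\Phi(\xi)$ in which ξ has a bounded prior density π: take $R(w)=\inf\{-\log\pi(\xi):\Phi(\xi)=w\}$. The penalty may depend on $k$, on ρ and on the noise level.

## 3 Two experiments that look alike

Take $\rho=10^4$. From a very large collection of parameters, some are measured once each, with noise of standard deviation 0.1.

**Experiment 1.** The parameters have standard deviation 1, and 100 are measured. The ideal estimate multiplies each reading by $100/101$.

**Experiment 2.** The parameters have standard deviation 0.01, and 10,000 are measured. The ideal estimate multiplies each reading by $1/101$.

In both experiments $\gamma\simeq99$, and α is easy to infer from the mean square of the readings. But the *sum* of their squares is about 101 in both. A penalty that depends only on $|w|$ responds only to that sum. It therefore shrinks by essentially the same factor in the two cases, unless the factor happens to change abruptly there. The best compromise is $1/2$, which multiplies the risk by $K\simeq25.5$.

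A general penalty could use the direction of $w$ as well as its length. The main task will be to find directions of measurement along which this freedom is useless.

## 4 The two benchmarks in detail

### 4.1 A fixed weight decay rate

**Proposition 1** *The minimizer of (4) with $R(w)=s|w|^2/2$ has risk at most $K\gamma$, for every design and every $\alpha\in[1,\rho]$.*

**Proof:** The fitted signal is $t_ay_a$, where $t_a=\lambda_a/(\lambda_a+s)$. By (3), direction $a$ contributes $p_a$ times

$$1+\frac{(t_a-p_a)^2}{p_a(1-p_a)}=1+\frac{\lambda_a(\alpha-s)^2}{\alpha(\lambda_a+s)^2}\le1+\frac{(\alpha-s)^2}{4\alpha s}\le K.\qquad\square$$

This is the Kantorovich constant, familiar from least squares with incorrect weights (Bloomfield and Watson 1975).

### 4.2 The evidence framework

Let $\hat\alpha$ maximize $P(y\mid\alpha)$ over $[1,\rho]$, and use weight decay at the rate $\hat\alpha$. Bounded excess risk for such estimators is a classical phenomenon (Efron and Morris 1973). I include a proof because the comparison needs uniformity over designs.

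**Proposition 2** *The evidence estimate has risk at most $\gamma+C_\rho$ for every design and every $\alpha\in[1,\rho]$, where $C_\rho$ depends only on ρ.*

**Proof:** Assume $X\ne0$. Write $y_a=\zeta_a/\sqrt{1-p_a}$ with independent standard normal $\zeta_a$, and let $\Gamma=\sum p_a^2$. For a trial value $\alpha'$, put $p'_a=\lambda_a/(\lambda_a+\alpha')$ and $\kappa=\alpha'/\alpha-1$. Then $p_a/\rho\le p'_a\le\rho p_a$ and $1-p'_a=(1-p_a)(1+\kappa p'_a)$. It follows that

$$2\frac{\partial\log P(y\mid\alpha')}{\partial\log\alpha'}=-\kappa\sum_ap_a'^2-W(\alpha'),\qquad W(\alpha')=\sum_ap'_a(1+\kappa p'_a)(\zeta_a^2-1).$$

At $\alpha'=\hat\alpha$, the product of κ and this derivative is nonnegative, even at an endpoint. Therefore $|\hat\kappa|\le\rho^2\sup|W|/\Gamma$.

The coefficients of $W$ and of $dW/d\alpha'$ are $O_\rho(p_a)$. We also have $\sup|W|\le|W(1)|+\int_1^\rho|dW/d\alpha'|\,d\alpha'$ and $\mathbb E(\sum b_a(\zeta_a^2-1))^4\le60(\sum b_a^2)^2$. Minkowski's inequality gives $\mathbb E\hat\kappa^4=O_\rho(\Gamma^{-2})$. The excess in (3) is

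$$\mathbb E\,\hat\kappa^2\sum_a\hat p_a^2(1-p_a)\zeta_a^2\le\rho^2(\mathbb E\hat\kappa^4)^{1/2}\sqrt3\,\Gamma=O_\rho(1).\qquad\square$$

## 5 Projections in many dimensions

Dvoretzky's (1961) theorem says that a symmetric convex body in many dimensions has a nearly round projection. Its usual extensions to general sets describe the convex hull of the projected set (see Mendelson 2016). A nonconvex penalty cannot be replaced by its convex hull, so we need a statement about the sets themselves. They may be discrete or unbounded.

By a *projection* I mean an $n\times k$ matrix with orthonormal rows. Matrix norms are operator norms unless stated otherwise.

**Definition 2** *A projection $P$* rounds *a set $S\subset\mathbb R^k$ to precision ε if, for every $w\in S$ and every $z\in\mathbb R^n$ with $|z|\le\min(|Pw|,1)$, there is a $w'\in S$ with $|Pw'-z|\le\varepsilon$.*

Thus, within the unit ball, a radius that $PS$ reaches in one direction is approximately filled in every direction.

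**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$, and let $S_1\subset\dots\subset S_J\subset\mathbb R^k$. A single projection onto $n$ dimensions rounds all these sets to precision ε, provided that either*

*(a) $k\ge(C_0/\varepsilon)^{C_0nJ}$; or*

*(b) $S_1$ is convex, $S_J\subset w_0+2J(S_1-w_0)$ for some $w_0$, and $k\ge C_0(J/\varepsilon)^2n^3\log(nJ/\varepsilon)$.*

The proof separates two situations. A set that stays near a subspace of low dimension is rounded by a random projection. Any other set contains many distant, independent points, and a small tilt of the projection can send those points wherever we wish.

### 5.1 Sets with many distant points

The first lemma uses Auerbach's device of maximizing a volume.

**Lemma 1** *Let $S\subset\mathbb R^k$ and $L>0$, and let $F$ be a subspace with $\dim F+N\le k$. At least one of the following holds.*

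*(i) $S$ lies within distance $L$ of a subspace $G\supset F$ of dimension $\dim F+N-1$.*

*(ii) There are $v_1,\dots,v_N\in S$ and vectors $v_i^*\in F^\perp\cap(F+\mathrm{span}\{v_1,\dots,v_N\})$ such that $v_i^*\cdot v_l=\delta_{il}$ and $|v_i^*|\le1/L$.*

**Proof:** Suppose (i) fails. The candidate subspaces $G$ form a compact space, which is covered by the open sets $\{G:\mathrm{dist}(w,G)>L\}$, $w\in S$. So there is a finite $S'\subset S$ containing, for every $G$, a point at distance more than $L$ from $G$.

Choose $v_1,\dots,v_N\in S'$ to maximize the volume spanned by their components in $F^\perp$. This volume is positive, since $S'$ lies in no candidate $G$. Let $G_i$ be spanned by $F$ and the $v_l$ with $l\ne i$. By maximality, $v_i$ is a point of $S'$ farthest from $G_i$. Its component $n_i$ orthogonal to $G_i$ therefore has length more than $L$. Take $v_i^*=n_i/|n_i|^2$. □

In case (ii), choose targets $z_1,\dots,z_N\in\mathbb R^n$ and put $T=\sum_iz_iv_i^{*\mathsf T}$. Suppose that $\|T\|\le1$, and let $P_0$ be a projection whose rows are orthogonal to $F$ and to all the $v_i$. Define

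$$P=(I-TT^{\mathsf T})^{1/2}P_0+T. \tag{5}$$

Since $P_0T^{\mathsf T}=0$, we have

$$PP^{\mathsf T}=I,\qquad Pv_i=z_i,\qquad PF=0,\qquad\|P-P_0\|\le2\|T\|. \tag{6}$$

### 5.2 Sets near a subspace

Here I use Milman's (1971) concentration argument, applied to distance functions. Two standard facts are needed (Milman and Schechtman 1986).

- For $\tau\le L$, the ball of radius $L$ in $\mathbb R^n$ has a τ-net of at most $(3L/\tau)^n$ points.
- Let $U$ be a uniformly random projection with rows in a subspace $H$, having fewer than $\dim H$ rows. If $f$ is $L$-Lipschitz in the Frobenius norm, then, with absolute constants $C,c>0$,

$$\Pr\big(|f(U)-\mathbb Ef(U)|>\tau\big)\le C\exp(-c\,\tau^2\dim H/L^2). \tag{7}$$

**Lemma 2** *Let $0<\tau\le1\le L$, and let $S_1,\dots,S_J$ lie within distance $L$ of a subspace $F$. Let $H\perp F$ have dimension at least $C_1(L/\tau)^2(n\log(3L/\tau)+\log J)$, where $C_1$ is a large absolute constant. With probability at least $3/4$, a uniformly random projection $P_0$ with $n$ rows in $H$ satisfies*

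$$\mathrm{dist}(z,P_0S_j)\le6\tau\quad\text{whenever } w\in S_j \text{ and } |z|\le|P_0w|.$$

**Proof:** Ignore empty sets. Let $P_0$ be the first $n$ rows of a random projection $U$ with $n+1$ rows in $H$. For $z\in\mathbb R^{n+1}$, put $f_j(z,U)=\mathrm{dist}(z,US_j)$. This is 1-Lipschitz in $z$. It is $L$-Lipschitz in $U$, because $U$ annihilates $F$. The law of $U$ is invariant under rotations of $\mathbb R^{n+1}$, so $\mathbb Ef_j(z,U)=\phi_j(|z|)$ for some function $\phi_j$.

Apply (7) to each $j$ and each point of a τ-net of the ball of radius $L$. With probability at least $3/4$,

$$|f_j(z,U)-\phi_j(|z|)|\le3\tau\quad\text{for all } j \text{ and all } |z|\le L.$$

For $w\in S_j$ we have $|Uw|\le L$ and $f_j(Uw,U)=0$. Hence $\phi_j(|Uw|)\le3\tau$, and every point on the sphere of radius $|Uw|$ is within $6\tau$ of $US_j$. Deleting the last coordinate maps this sphere onto a ball of radius $|Uw|\ge|P_0w|$. □

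### 5.3 Proof of Theorem 1

**Case (a).** Let $z_1,\dots,z_N$ be an ε-net of the unit ball, with $N\le(3/\varepsilon)^n$. Put $\tau=\varepsilon/9$ and $M=2N/\tau$.

Starting with $F_0=\{0\}$, apply Lemma 1 successively to $S_j$, with subspace $F_{j-1}$ and distance $M^j$. As long as (i) holds, call the resulting subspace $F_j$ and continue. Let $j_0\in\{0,\dots,J\}$ be the last index reached, and set $F=F_{j_0}$ and $L=M^{j_0}$. The sets with $j\le j_0$ lie within $L$ of $F$.

If $j_0<J$, alternative (ii) supplies points $v_i\in S_{j_0+1}$. With the net points as targets,

$$\|T\|\le\frac N{ML}=\frac\tau{2L}.$$

If $j_0=J$, take no points $v_i$ and set $T=0$.

Let $H$ be the orthogonal complement of $F$ and the $v_i$. We have $\dim H\ge k-JN$ and $L\le(18N/\varepsilon)^J$, so Lemma 2 applies to the sets with $j\le j_0$ when $C_0$ is large. Take $P_0$ from that lemma, and define $P$ by (5).

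For $j>j_0$, the set $PS_j$ contains the whole net, so $S_j$ is rounded. For $j\le j_0$, equation (6) gives $|Pw-P_0w|\le\tau$ on $S_j$. Any $z$ with $|z|\le|Pw|$ is within τ of the ball of radius $|P_0w|$. It is therefore within $7\tau$ of $P_0S_j$, and within $8\tau<\varepsilon$ of $PS_j$.

**Case (b).** Apply Lemma 1 to $S_1$, with $F=\{0\}$ and $N=L=2n$.

If (ii) holds, use the $2n$ targets $\pm\sqrt n\,e_l$, where the $e_l$ are the coordinate vectors of $\mathbb R^n$. The matrix of targets has norm $\sqrt{2n}$, and the matrix of the $v_i^*$ has norm at most $\sqrt{2n}/L$. Thus $\|T\|\le1$. With $P$ as in (5), the convex set $PS_1$ contains all the targets, and hence the unit ball. Every $S_j$ is then rounded.

If (i) holds, $S_J$ lies within $4nJ$ of $G+\mathrm{span}\{w_0\}$, a subspace of dimension at most $2n$. Lemma 2 with $\tau=\varepsilon/7$ completes the proof. □

## 6 The worst case for a MAP rule

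**Theorem 2** *Fix $\rho>1$ and $0<\delta<1$. There is a constant $C=C(\rho,\delta)$ with the following property. Let $d\ge C$ be an integer, let $R$ be a penalty on $\mathbb R^k$, and suppose that one of the following holds:*

*(a) $k\ge e^{Cd}$;*

*(b) $R$ is convex and $k\ge Cd^3\log d$;*

*(c) $R$ depends only on $|w|$ and $k\ge Cd$.*

*Then there are an $\alpha\in\{1,\rho\}$ and a design of rank between $d$ and $Cd$, with all nonzero eigenvalues equal to $\sqrt\rho$, such that with probability at least $1-\delta$ every mode has loss at least $(K-\delta)\gamma$.*

**Proof:** We may assume $\inf R=0$. Let $m$ be a large integer depending only on ρ and δ, and put

$$h=\frac1{16m},\qquad\varepsilon=h^2,\qquad J=\frac1\varepsilon,\qquad D=4(1+s)d,\qquad n=\lceil D\rceil.$$

Take $d\ge1/\varepsilon$. Rescale the parameters and the penalty by $v=\sqrt{s/D}\,w$ and $\bar R(v)=R(w)/D$.

*Choice of subspace.* There is a projection $P$ onto $n$ dimensions that rounds all the sets $S_j=\{\bar R\le j\varepsilon\}$, $1\le j\le J$, to precision ε.

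- Under (a), this is Theorem 1(a).
- Under (b), choose $v_0$ with $\bar R(v_0)\le\varepsilon/2$. Convexity gives $v_0+(v-v_0)/(2J)\in S_1$ for every $v\in S_J$, so Theorem 1(b) applies.
- Under (c), any projection will do once $k>n$, since it maps spheres onto balls.

Let $P_r$ consist of the first $r$ rows of $P$, and consider the designs $X_r=\sqrt s\,P_r$ for $r\le n$. Writing $x=y/\sqrt D$, a mode maximizes

$$G_r(x,v)=x\cdot P_rv-\tfrac12|P_rv|^2-\bar R(v)$$

to within $1/D\le\varepsilon$. Let $U_r(x)=\sup_vG_r(x,v)$.

*The optimal value hardly depends on the rank.* For $q\ge0$, define

$$u(q)=\sup\{\,qb-\tfrac12b^2-\bar R(v):v\in\mathbb R^k,\ 0\le b\le|Pv|\,\}.$$

This function is convex and nondecreasing, and $0\le u(q)\le q^2/2$. I claim that

$$u(|x|)-3\varepsilon\le U_r(x)\le u(|x|)\qquad\text{for all } r\le n \text{ and } 0<|x|\le1. \tag{8}$$

The upper bound follows by taking $b=|P_rv|$.

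For the lower bound, the supremum defining $u(|x|)$ may be restricted to $b\le|x|$ and $\bar R(v)\le1$. Given such a pair, take the first $S_j$ containing $v$. Apply the rounding property to the target $z=bx/|x|$, padded with zeros. We obtain $v'$ with $\bar R(v')\le\bar R(v)+\varepsilon$ and $|P_rv'-z|\le\varepsilon$. Since $|x-z|\le1$,

$$G_r(x,v')\ge|x|b-\tfrac12b^2-\varepsilon-\tfrac12\varepsilon^2-\bar R(v)-\varepsilon.$$

This proves (8).

*A common shrinkage factor.* On $[0,1]$ the right derivative $u'$ is nondecreasing and lies in $[0,2]$, because $u'(1)\le u(2)-u(1)\le2$. Divide $[1/2,3/4]$ into $m$ intervals of length $4h$. On one of them, $u'$ varies by at most $2/m=32h$. Let $q_0$ be its midpoint, and put $g=u'(q_0)$ and $t=g/q_0\le4$.

Suppose that $\big||x|-q_0\big|\le h$, and let $z=P_r\hat v$ be the fit of any mode. For a unit vector $e\in\mathbb R^r$, put $x'=x+he$. By (8),

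$$h\,e\cdot z=G_r(x',\hat v)-G_r(x,\hat v)\le u(|x'|)-u(|x|)+4\varepsilon.$$

Both radii lie in the chosen interval, and they differ by at most $h$. Also $|x'|-|x|\le h\,e\cdot x/|x|+h^2$, since $|x|\ge1/2$. Consequently

$$u(|x'|)-u(|x|)\le g(|x'|-|x|)+32h^2\le gh\,e\cdot x/|x|+34h^2.$$

As $e$ was arbitrary, $\big|z-gx/|x|\big|\le38h$, and so $|z-tx|\le42h$. In the original units,

$$|X_r\hat w-ty|\le42h\sqrt D\qquad\text{whenever}\qquad\big||y|/\sqrt D-q_0\big|\le h. \tag{9}$$

The factor $t$ is the same for every $r\le n$.

*The two experiments.* We now reproduce the example of section 3:

| | α | rank $r$ | ideal factor $p$ |
|---|---|---|---|
| Experiment 1 | $1$ | $\lceil4q_0^2d\rceil$ | $s/(1+s)$ |
| Experiment 2 | $\rho$ | $\lceil4q_0^2sd\rceil$ | $1/(1+s)$ |

In both cases $d\le r\le n$, $\gamma=rp\ge d/2$ and $p(1-p)=s/(1+s)^2$. Also $\mathbb E|y|^2=r/(1-p)=q_0^2D+O_\rho(1)$. By Chebyshev's inequality, the condition in (9) holds with probability tending to 1 as $d\to\infty$, uniformly in $R$.

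The two values of $p$ differ by $(s-1)/(1+s)$, so one of them is at least half that distance from $t$. Choose that experiment. Then

$$\frac{(t-p)^2}{p(1-p)}\ge K-1. \tag{10}$$

The components of $ty-X_rw$ are independent centred Gaussians with variance $p+(t-p)^2/(1-p)\ge Kp$. Using (9) and $D\le8(1+s)\gamma$, every mode satisfies

$$\frac{|X_r(\hat w-w)|}{\sqrt\gamma}\ge\sqrt{K\chi^2_r/r}-42h\sqrt{8(1+s)}$$

on the event in (9), where $\chi_r^2$ is a chi-squared variable with $r$ degrees of freedom. Take $m$ large, and then $d$ large. □

### 6.1 The exact minimax factor

Combining Theorem 2, applied with a smaller δ, with Propositions 1 and 2 gives the following.

**Corollary 1** *Consider the supremum of $\mathrm{risk}/\gamma$ over $\alpha\in[1,\rho]$ and over designs with at least $d$ eigenvalues not less than 1. Let $d\ge C(\rho,\delta)$ and $k\ge e^{C(\rho,\delta)d}$. The infimum of this quantity over all MAP rules lies in $[K-\delta,K]$. For the evidence estimate the quantity is at most $1+(1+\rho)C_\rho/d$.*

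The condition on $k$ disappears for models with infinitely many coefficients, such as Gaussian processes written in a series expansion. Given a penalty on sequences, take its infimum over all but the first $k$ coordinates and apply Theorem 2 to the result.

### 6.2 Averaging over the hyperparameter

The failure persists when α is averaged over a hyperprior. Give $\alpha=1$ and $\alpha=\rho$ the probabilities $1/(1+s)$ and $s/(1+s)$. On the design of Theorem 2, each value contributes the same amount, $rs/(1+s)^2$, to the average $\bar\gamma$ of γ. By (3) and Theorem 2, again with a smaller δ, a MAP rule has average risk at least $\frac12(K+1-\delta)\bar\gamma$.

The full hierarchical posterior mean minimizes the average risk, so by Proposition 2 its average risk is at most $\bar\gamma+C_\rho$. Since $K\to\infty$ with ρ, no constant bounds the ratio of the two, even when the penalty is designed with exact knowledge of the hierarchical prior.

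### 6.3 Error bars

Nor can a better choice of error bars compensate. Given α, the posterior of $(Xw)_a$ is $\mathrm{Normal}(py_a,p)$. The Kullback–Leibler divergence from this distribution to a Gaussian whose mean is displaced by $\Delta_a$ is at least $\frac12\log(1+\Delta_a^2/p)$, whatever variance is used.

This expression is Lipschitz in $\Delta_a/\sqrt p$. Equations (9) and (10) and the law of large numbers therefore apply to it. With high probability, the divergence averaged over the training inputs is at least

$$\tfrac12\,\mathbb E\log\big(1+(K-1)\zeta^2\big)-\delta,\qquad\zeta\sim\mathrm{Normal}(0,1),$$

for every Gaussian approximation centred at a mode.

## 7 One multiplier and two hyperparameters

In practice a penalty is usually multiplied by a constant θ, chosen for example by cross-validation. With a single hyperparameter and a quadratic penalty, θ can simply play the part of α. The question is whether a well-designed penalty can then take care of a second hyperparameter.

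Let $w=(w^{(1)},w^{(2)})$ consist of two independent classes of $k$ parameters, with precisions $\alpha_1,\alpha_2\in[1,\rho]$. The designs below measure the classes separately, and γ is the sum of their two contributions. The penalty may couple the classes in any way.

**Theorem 3** *Fix $\rho\ge10^4$ and $0<\delta<1$. There is a constant $C=C(\rho,\delta)$ with the following property. Let $d\ge C$ be an integer, let $n=\lceil0.4sd\rceil$, and let $\theta_{\max}$ be any finite positive number. Let $R$ be a penalty on $\mathbb R^{2k}$, and suppose that either (a) $k\ge e^{Cd}$, or (b) $R$ is convex and $k\ge Cd^3\log d$.*

*Then there are $\alpha_1,\alpha_2\in\{1,\rho\}$ and a design, whose nonzero eigenvalues are $s/8$ ($d$ times) and $2s$ ($n$ times), such that the following holds with probability at least $1-\delta$. For every $\theta\in(0,\theta_{\max}]$, every mode of the penalty $\theta R$ has loss at least $\sqrt\rho\,\gamma/70$.*

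The multiplier may thus be chosen with knowledge of the true $w$. The spectrum is specified in advance, so the penalty may depend on that too.

On these designs the evidence factorizes, and Proposition 2 gives it risk at most $\gamma+2C_\rho$. Proposition 1, applied to each class, shows that the order $\sqrt\rho$ cannot be increased for such designs.

The idea of the proof is that, as the permitted value of $R$ rises, one class becomes able to fit noise no later than the other becomes able to fit signal.

**Lemma 3** *Let $\varepsilon=1/100$ and $\eta>0$, and assume (a) or (b) of Theorem 3. After possibly exchanging the classes, there are $\ell\in\mathbb R\cup\{\infty\}$ and projections $P,Q$ onto $n$ dimensions such that:*

*(i) $|Pw^{(1)}|<1$ whenever $R(w)<\ell-\eta$;*

*(ii) if $\ell<\infty$, then for each $z$ in the unit ball there is a $w$ with $R(w)\le\ell+\eta$, $|Pw^{(1)}|\le\varepsilon$ and $|Qw^{(2)}-z|\le2\varepsilon$.*

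**Proof:** Call class $c$ *free at level $l$* if some $n$-dimensional projection of $\{w^{(c)}:R(w)\le l\}$ comes within ε of every point of the unit ball. Let $\ell$ be the infimum of the real levels at which either class is free. Put $B_c=\{w^{(c)}:R(w)<\ell-\eta\}$.

Any projection that rounds $B_c$ to precision $\varepsilon/2$ maps $B_c$ into the open unit ball. Otherwise its image would come within $\varepsilon/2$ of every point of the ball. A finite subset would then come within ε, making class $c$ free at a level below $\ell$.

So (i) holds whenever $P$ rounds $B_1$ to precision $\varepsilon/2$. Theorem 1 with $J=1$ provides such a $P$ with rows in any subspace of dimension at least $k/2$: first project $B_1$ onto that subspace. This settles the case $\ell=\infty$. Suppose now that $\ell<\infty$.

Under (a), label as class 2 a class that is free at level $\ell+\eta$, with projection $Q$. Choose a set $\mathcal W\subset\{R\le\ell+\eta\}$ of at most $(3/\varepsilon)^n$ points whose images $Qw^{(2)}$ come within $2\varepsilon$ of every point of the ball. Take the rows of $P$ orthogonal to all the $w^{(1)}$ with $w\in\mathcal W$. This gives (ii).

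Under (b), apply Lemma 1, with $F=\{0\}$ and $N=L=2n$, to the two convex sets $A_c=\{w^{(c)}:R(w)\le\ell+\eta\}$.

If alternative (ii) of that lemma holds for either set, label its class 2. As in the proof of Theorem 1(b), there are a projection $Q$ and $2n$ points of $\{R\le\ell+\eta\}$ whose images $Qw^{(2)}$ have the unit ball in their convex hull. Take the rows of $P$ orthogonal to the first components of these points. Their convex combinations give (ii).

Otherwise, choose the labels, $Q$ and $\mathcal W$ as under (a). The set $A_1\supset B_1$ lies within $2n$ of a subspace $G$ of dimension less than $2n$. Draw $P$ uniformly with rows in $G^\perp$. By Lemma 2 with $\tau=\varepsilon/14$, it rounds $B_1$ with probability at least $3/4$. For $w\in\mathcal W$,

$$\mathbb E|Pw^{(1)}|\le2n\sqrt{n/(k-2n)}\le\varepsilon/2.$$

By (7) and a union bound, $|Pw^{(1)}|\le\varepsilon$ throughout $\mathcal W$ with probability at least $3/4$. Some $P$ has both properties. □

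**Proof of Theorem 3:** Apply Lemma 3 with $\eta=1/(2\theta_{\max})$, measuring the parameters in units of $\sqrt d/2$. Let $P_d$ be the first $d$ rows of $P$. Set $\alpha_1=1$, $\alpha_2=\rho$ and

$$y_1=\sqrt{s/8}\,P_dw^{(1)}+\nu_1,\qquad y_2=\sqrt{2s}\,Qw^{(2)}+\nu_2.$$

Then $\gamma\le d+2n/s\le2d$. Since $s\ge100$, the following hold together with probability tending to 1 as $d\to\infty$:

$$|P_dw^{(1)}|\ge0.99\sqrt d,\qquad|y_1|^2\le0.137sd,\qquad\frac{|y_2|^2}{2s}\le\frac d4,\qquad|\nu_2|^2\ge0.39sd.$$

On this event, let $\hat w$ be a mode of $\theta R$.

If $R(\hat w)<\ell-\eta$, then $|P_d\hat w^{(1)}|<\sqrt d/2$. The first class is underfitted, and the loss is at least $(s/8)(0.49)^2d>0.03sd$.

Otherwise $\ell$ is finite. Lemma 3(ii) provides a $w'$ with

$$R(w')\le R(\hat w)+2\eta,\qquad|Pw'^{(1)}|\le0.005\sqrt d,\qquad\Big|Qw'^{(2)}-\frac{y_2}{\sqrt{2s}}\Big|\le0.01\sqrt d.$$

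These bounds give $|y-Xw'|^2\le0.139sd$. Comparing $\hat w$ with $w'$, we find for large $d$ that

$$|y-X\hat w|^2\le|y-Xw'|^2+4\theta\eta+2\le0.14sd.$$

The second class is therefore overfitted. By the triangle inequality, the loss is at least $(\sqrt{0.39}-\sqrt{0.14})^2sd>0.06sd$.

In either case the loss exceeds $0.015s\gamma>s\gamma/70$. □

## 8 Discussion

The evidence estimate is itself a minimizer of (4), with the penalty

$$R_X(w)=\min_{1\le\alpha\le\rho}\Big[\tfrac12\alpha|w|^2+\tfrac12\sum_a\log(1+\lambda_a/\alpha)\Big]$$

(compare Wipf *et al.* 2011). It falls outside Definition 1 only because its second term, the Occam factor, depends on the design. Corollary 1 measures the value of that dependence when the parameters are sufficiently numerous. With it, the worst-case factor tends to 1. Without it, the best possible factor is $K$, which is available without learning α at all. The bias that MacKay found in one MAP method is thus shared, on some design, by all of them.

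Theorem 3 adds that a penalty cannot absorb a second hyperparameter while its multiplier handles the first. This holds even when the multiplier is chosen by an oracle and the spectrum is known.

The results have definite limits. They concern global optima, and they say nothing about an algorithm that deliberately stops at a selected local optimum. The unfavourable design is chosen after the penalty, as $R_X$ shows it must be, and no claim is made about typical random designs. For unrestricted penalties the number of parameters must be exponential in the rank, or infinite. The polynomial requirement is proved only for convex penalties, and the linear one only for spherically symmetric penalties in Theorem 2. I do not know whether a number of parameters proportional to the rank suffices for all convex penalties.
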